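# On Maximal Output Allocation in LTI Systems: Exact Reconstruction and Limits of Input Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang et al. proved that a minimal, left-invertible LTI system with $m$ inputs and $p>m$ independent outputs remains left-invertible when a disturbance is injected along some non-trivial output subspace. We strengthen this theorem in three ways. First, all maximal such subspaces have dimension $p-m$, and none is supremal. Second, every such discrete-time system admits a *periodic* family of subspaces of dimension $p-m$ for which the undisturbed output is recovered exactly from a finite window of data, without knowledge of the initial state. A constant subspace cannot always achieve this, and we determine when the recovery can be causal. Third, we consider an eavesdropper who knows the model, the initial state and the exact broadcast. For generic systems of order at least $mp(p-m)^2$, a constant subspace of known dimension $q<p-m$ leaves at most $\lfloor (p-m-1)/(p-m-q)\rfloor$ candidate inputs, whatever the disturbance. This bound is attained, whereas dimension $p-m$ can leave a continuum of candidates.

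**Index Terms**—Output redundancy, system invertibility, geometric approach, periodic systems, privacy.

## I. Introduction

This paper studies how much of the output space of a linear system can be given over to a masking signal, and what is gained by doing so. The setting is that of Yang et al. [1]. A plant
$$x^+=Ax+Bu,\qquad y=Cx \tag{1}$$
with $n$ states, $m\ge1$ inputs and $p>m$ outputs broadcasts the signal
$$y_d=y+Dd. \tag{2}$$
Here $x^+$ is $\dot x(t)$ or $x(t+1)$, and $D$ is the insertion map of a subspace $\mathscr D$ of the output space. A legitimate user knows $\mathscr D$ but not the disturbance $d$. An eavesdropper knows neither. Throughout, $r:=p-m$.

The main result of [1], Theorem 3, assumes that (1) is minimal and left-invertible with $C$ epic. It provides some $\mathscr D\neq0$ for which $y_d$ and the initial state determine $u$. The subspace constructed there has dimension at most $\min\{m,r\}$. It is left open whether this subspace is supremal [1, Remark 7], and whether the eavesdropper needs to know it [1, Section V-C].

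A further difficulty is that left-invertibility does not provide a usable inverse. Section VI gives a plant for which *every* non-trivial $\mathscr D$ hides an exponentially growing trajectory from a user who does not know the initial state.

### A. Brief Literature Review

Reading the output modulo a constant subspace of dimension $r$ is the classical operation of squaring down, which introduces new zeros [2], [3]. Making these zeros stable leads to static output feedback stabilization. In continuous time, that problem is NP-hard [4] and complete for the existential theory of the reals [5].

Periodic gains are more powerful than constant ones [6]. The work closest to our periodic design is that of Artstein and Weiss [7], who nullify the state of a scalar system by time-varying output gains under a determinant condition. We use their result for causal reconstruction. Our general construction needs no such condition, because it also uses subspaces that correspond to no finite gain. It borrows the polyphase decomposition from multirate filtering [8].

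The eavesdropper faces a list-decoding problem in the rank metric. The bound we obtain is the generalized Singleton bound of Shangguan and Tamo [9]. Generic codes attain it in the Hamming metric [10] and, over finite base fields, in the rank metric [11]. Lemma 4 below is a real counterpart of these results, with a short direct proof. An additional step is needed here, since one plant of finite order must be handled against a continuum of subspaces. That step extends the dimension count behind the nondegeneracy theorem of Brockett and Byrnes [12].

### B. Contributions and outline of the paper

For minimal, left-invertible plants with $p>m$, and with no further condition on the rank of $C$, the contributions are as follows.

1. Every subspace that preserves left-invertibility extends to one of dimension $r$, and no supremal one exists (Theorem 1). This part is elementary and answers the first question of [1].
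2. Every discrete-time plant admits a periodic allocation of dimension $r$ from which $y$ is recovered by a finite-window filter, for an unknown initial state. We give a necessary and sufficient condition for a causal filter to be possible (Theorem 2), and a continuous-time counterpart of the existence result (Proposition 1).
3. For constant allocations, exact data and a known initial state, we find the largest number of candidate inputs that can be left to the eavesdropper on generic plants with $n\ge mpr^2$ (Theorem 3). It is finite for every dimension below $r$. This answers the second question of [1] for these plants.

Section II collects preliminaries. Section III states the problems and treats constant allocations. Sections IV and V deal with periodic allocations and with the eavesdropper. Section VI gives an example, and Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

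The state and output spaces are $\mathscr X$ and $\mathscr Y$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space. We write $\mathbb K=\mathbb R(z)$ and $G(z)=C(zI-A)^{-1}B$ in both time domains. The forward shift of a sequence is $\sigma$.

The space $\mathbb S$ of scalar signals consists of the sequences, or the locally integrable functions, on $t\geq0$. A proper rational function acts on $\mathbb S$ by its zero-state response. A nonzero one is a power of $z^{-1}$ times a biproper function, so it acts injectively. Hence $\mathbb S$ embeds in a vector space over $\mathbb K$, and we use linear algebra over $\mathbb K$ on signals.

### B. Preliminaries on Geometric Approach

We follow the terminology of [13]. Let $\mathscr S^*$ be the infimal unobservability subspace containing $\operatorname{Im}B$. Three known facts are used.

**(P1)** There is a map $L$ with $(A+LC)\mathscr S^*\subseteq\mathscr S^*$. The map $\bar A_L$ induced by $A+LC$ on $\mathscr X/\mathscr S^*$ and the map $\bar C:\mathscr X/\mathscr S^*\to\mathscr Y/C\mathscr S^*$ induced by $C$ form an observable pair [14], [1, Lemma 2].

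**(P2)** If (1) is minimal and left-invertible, $C$ is epic and $p>m$, then $\dim C\mathscr S^*=m$ [1, Lemma 3].

**(P3)** If $\{H,F,E\}$ is minimal and of positive order, then the scalar system $\{hH,F+EKH,Ee\}$ is minimal for a generic choice of the gain $K$, the vector $e$ and the functional $h$. This follows from the existence of a gain making $F+EKH$ cyclic [15], together with [13, Chapter 1].

## III. Problem Formalization and Maximal Constant Allocations

The following assumption is in force in all statements.

**Assumption 1.** The plant (1) is controllable, observable and left-invertible, and $p>m$.

**Problem 1** ([1, Problem 2]). Find $\mathscr D\ne0$ such that, for $x(0)=0$, the map $(u,d)\mapsto y_d$ is injective.

For the second problem, the subspace may vary in time and the initial state is unknown.

**Definition 1.** An *allocation* is a periodic family of subspaces $\mathscr D_t\subseteq\mathscr Y$, used by broadcasting any $y_d(t)\in y(t)+\mathscr D_t$. In discrete time, it is *transparent* if, for some $M$ and all $t\ge M$, the output $y(t)$ is a linear function of $y_d(t-M),\dots,y_d(t+M)$. The coefficients must be periodic in $t$ and independent of the initial state, the input and the disturbance. It is *causally transparent* if the samples after time $t$ are not needed.

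**Problem 2.** Find a transparent allocation with $\dim\mathscr D_t=r$ for all $t$.

By linearity, transparency means that all plant outputs satisfy
$$y(\tau)\in\mathscr D_\tau\ \text{ for all }\tau\in[t-M,t+M]\quad\Longrightarrow\quad y(t)=0. \tag{3}$$
Causal transparency is the same statement with the window $[t-M,t]$. A transparent allocation has the injectivity required in Problem 1, since a trajectory from $x(0)=0$ can be preceded by zeros.

Both problems depend only on a smaller system. Choose a complement $\mathscr Z$ of $C\mathscr S^*$ and write $y=v\oplus w\in C\mathscr S^*\oplus\mathscr Z$. Let $\delta=n-\dim\mathscr S^*$.

**Lemma 1.** *One has $\dim C\mathscr S^*=m$. There is a minimal system of order $\delta$, called the residual system,*
$$\xi^+=F\xi+Ev,\qquad w=H\xi, \tag{4}$$
*with transfer matrix $T$, such that:*

*(a) Every output $y=v\oplus w$ of (1) satisfies (4) for some $\xi$. Moreover, $G=\begin{bmatrix}I\\T\end{bmatrix}G_v$ with $G_v$ invertible over $\mathbb K$.*

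*(b) For some $\nu\geq 0$, every $v\in z^{-\nu}\mathbb S^m$ equals $G_vu$ for some $u\in\mathbb S^m$.*

*(c) In discrete time, every finite piece $v\oplus w$ of a trajectory of (4) is an output of (1).*

*Proof.* Let $P:\mathscr X\to\mathscr X/\mathscr S^*$ be the canonical projection, put $\xi=Px$, and identify $\mathscr Y/C\mathscr S^*$ with $\mathscr Z$. Since $PB=0$,
$$\xi^+=\bar A_L\xi-PL(v+w),\qquad w=\bar C\xi .$$
This is (4) with $H=\bar C$, $E=-PL|C\mathscr S^*$ and $F=\bar A_L-(PL|\mathscr Z)\bar C$. It is observable by (P1). It is controllable because $P$ is epic and every $x$ is reachable from zero.

Let $G_v$ be the component of $G$ in $C\mathscr S^*$. The other component is $TG_v$, so $G_v$ has rank $m$ and $\dim C\mathscr S^*\ge m$. Equality is immediate if $\operatorname{rank}C=m$. Otherwise it follows from (P2), with $\mathscr Y$ replaced by $\operatorname{Im}C$. This proves (a).

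For (b), choose $\nu$ so that $z^{-\nu}G_v^{-1}$ is proper. For (c), precede the given piece by $\nu$ zero inputs, followed by $\delta$ inputs that steer (4) from zero to the initial state of the piece. Then apply (b) and shift the time origin. ∎

By (a) and (c), condition (3) can be tested on trajectories of (4).

**Theorem 1.** *A subspace $\mathscr D\neq0$ solves Problem 1 if and only if $[G\ \ D]$ has full column rank over $\mathbb K$. Furthermore:*

*(a) Every $\mathscr D\neq0$ with $\mathscr D\cap C\mathscr S^*=0$ is a solution.*

*(b) Every solution is contained in a solution of dimension $r$.*

*(c) No solution contains all the others.*

*Proof.* Full column rank gives a left inverse over $\mathbb K$, and hence injectivity. Otherwise, a nonzero proper kernel vector applied to a nonzero scalar signal gives $(u,d)\ne0$ with $y_d=0$.

For (a), Lemma 1 allows $G$ to be replaced by $\begin{bmatrix}I\\T\end{bmatrix}$, whose image at $z=\infty$ is $C\mathscr S^*$. For (b), take a real $\lambda$ at which $[G(\lambda)\ \ D]$ is monic, and extend $\mathscr D$ to a complement of $\operatorname{Im}G(\lambda)$. For (c), two distinct complements of $C\mathscr S^*$ are solutions, and their sum has dimension larger than $r$. ∎

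**Remark 1.** The subspace built in [1, Theorem 3] lies inside $C\mathscr S^*$. It is therefore never maximal when $p>2m$.

**Remark 2.** The complements of $C\mathscr S^*$ are the graphs $\{Kw\oplus w:w\in\mathscr Z\}$. The trajectories hidden by such a graph are those of $\xi^+=(F+EKH)\xi$. This is the link with static output feedback.

## IV. Periodic Output Allocation

We first establish two properties of polynomial pairs, and then use them to solve Problem 2.

### A. Properties of polynomial pairs

Let $\mathcal L=\mathbb R[z,z^{-1}]$. The next lemma is the core of the construction.

**Lemma 2.** *Let $a,b\in\mathbb R[z]$ have no common root in $\mathbb C\setminus\{0\}$. There is a periodic sequence $(\alpha_t,\beta_t)\in\mathbb R^2\setminus\{0\}$ such that the elements*
$$z^t(\alpha_ta+\beta_tb),\qquad t\in\mathbb Z,$$
*span $\mathcal L$ over $\mathbb R$.*

*Proof.* We use induction on $j=\max\{\deg a,\deg b\}$. If $a$ and $b$ are linearly dependent, they are multiples of one monomial, and a constant sequence works. This covers $j=0$.

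Otherwise, choose a basis $f,g$ of their span with $\deg f\le j-1$. Choose a prime $k$ such that no ratio of two distinct nonzero roots of $f$ is a $k$-th root of unity. With $\omega$ ranging over the $k$-th roots of unity, define real polynomials $f^\sharp$ and $\tilde f$ by
$$f^\sharp(z)=\prod_{\omega\ne1}f(\omega z),\qquad \tilde f(z^k)=f(z)f^\sharp(z).$$
By the choice of $k$, the polynomials $f$ and $f^\sharp$ have no common nonzero root. Also, $f(z)$ divides $f^\sharp(\omega z)$ whenever $\omega\ne1$.

Define the $\mathbb R$-linear map $\pi:\mathcal L\to\mathcal L$ by
$$(\pi\varphi)(z^k)=\frac1k\sum_\omega\varphi(\omega z)f^\sharp(\omega z). \tag{5}$$
It retains the terms of $\varphi f^\sharp$ whose exponents are multiples of $k$. In particular, $\pi f=\tilde f$ and $\pi(z^{kt}\varphi)=z^t\pi\varphi$.

We first show that
$$\operatorname{Ker}\pi\subseteq\operatorname{span}\{z^tf:k\nmid t\}. \tag{6}$$
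Let $\pi\varphi=0$. Every term of (5) with $\omega\neq1$ is divisible by $f$, hence so is $\varphi f^\sharp$. Since $f$ and $f^\sharp$ are coprime in $\mathcal L$, we have $\varphi=f\psi$ with $\psi\in\mathcal L$. Then $\varphi f^\sharp=\tilde f(z^k)\psi$, so $\pi\varphi=0$ forces $\psi$ to have no exponent divisible by $k$. This proves (6).

Next, the induction hypothesis applies to $\pi f$ and $\pi g$. Indeed, $\deg\pi f=\deg f\le j-1$, and
$$\deg\pi g\le\left\lfloor\frac{j+(k-1)(j-1)}{k}\right\rfloor=j-1 .$$
Every nonzero root of $\pi f$ has the form $\lambda^k$ with $f(\lambda)=0$. At such a point, (5) gives $(\pi g)(\lambda^k)=g(\lambda)f^\sharp(\lambda)/k\ne0$.

Let $(\alpha'_t,\beta'_t)$ be the periodic sequence obtained for $\pi f,\pi g$. Use the polynomial $\alpha'_tf+\beta'_tg$ at time $kt$, and $f$ at all other times. This is a periodic sequence of nonzero combinations of $a$ and $b$. Let $\mathcal R$ be the span of the corresponding shifted polynomials. Then $\pi\mathcal R=\mathcal L$ by induction, and $\mathcal R\supseteq\operatorname{Ker}\pi$ by (6). Therefore $\mathcal R=\mathcal L$. ∎

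The second property is the nullification result of Artstein and Weiss in polynomial form. A short proof is included in the Appendix for completeness.

**Lemma 3** ([7]). *Let $a,b\in\mathbb R[z]$ be coprime, with $a$ monic of degree $\delta>\deg b$ and $b(0)\ne0$. There are real gains $\gamma_0,\dots,\gamma_{N-1}$ such that*
$$\big((a-\gamma_tb)(\sigma)\zeta\big)(t)=0\quad(0\le t<N)$$
*implies $\zeta(N)=\dots=\zeta(N+\delta-1)=0$.*

### B. Design of $\mathscr D_t$

If $\delta=0$, then $w\equiv0$, and $y$ is the projection of $y_d$ along the constant subspace $\mathscr D=\mathscr Z$.

If $\delta\geq1$, choose $(K,e,h)$ as in (P3) and put $J=F+EKH$. The scalar system
$$\xi^+=J\xi+Ee\,\eta,\qquad \chi=hH\xi \tag{7}$$
has transfer function $b/a$, where $a(z)=\det(zI-J)$ and $b$ are coprime. For $(\alpha,\beta)\ne(0,0)$, define
$$\mathscr D(\alpha,\beta)=\{(Kw+e\eta)\oplus w:\ w\in\mathscr Z,\ \eta\in\mathbb R,\ \alpha\eta+\beta hw=0\}. \tag{8}$$
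This subspace has dimension $r$, since $e\neq0$ and $h\ne0$. While a trajectory of (4) has $y\in\mathscr D(\alpha,\beta)$, it satisfies (7) and $\alpha\eta+\beta\chi=0$.

In discrete time, the controller canonical form of (7) represents every trajectory by a scalar sequence $\zeta$:
$$\xi(t)=(\zeta(t),\dots,\zeta(t+\delta-1)),\qquad \eta=a(\sigma)\zeta,\qquad \chi=b(\sigma)\zeta. \tag{9}$$

**Theorem 2.** *Let (1) be a discrete-time plant.*

*(a) Problem 2 has a solution.*

*(b) It has a causally transparent solution if and only if $\delta=0$, or $F$ is singular, or $HF^{-1}E\ne0$.*

*(c) Under any solution of Problem 2, every finite sequence in $\mathscr Y$ is the broadcast produced by some initial state, input and disturbance.*

*Proof.* In (a) and (b) we may assume $\delta\ge1$.

(a) Take $(\alpha_t,\beta_t)$ from Lemma 2 and put $\mathscr D_t=\mathscr D(\alpha_t,\beta_t)$. Each of $z^t,\dots,z^{t+\delta}$ is a finite combination of the elements $z^\tau(\alpha_\tau a+\beta_\tau b)$. By periodicity, one needs only $|\tau-t|\le M$, with $M$ independent of $t$.

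Suppose $y(\tau)\in\mathscr D_\tau$ on this window. By (9), the linear functional $z^i\mapsto\zeta(i)$ vanishes on all these elements. Thus $\zeta(t)=\dots=\zeta(t+\delta)=0$, so $\xi(t)=0$, $\eta(t)=0$ and $y(t)=0$. This is (3).

(b) Let $\Delta(K)=\det(F+EKH)$. Then
$$\Delta(K+\gamma eh)=(-1)^\delta\big(a(0)-\gamma b(0)\big). \tag{10}$$
Since $a$ and $b$ are coprime, $\Delta\not\equiv0$. If $F$ is singular, then $\Delta(0)=0$, so $\Delta$ is not constant. If $F$ is invertible, then $\Delta(K)=\det F\cdot\det(I+KHF^{-1}E)$, which is constant exactly when $HF^{-1}E=0$. The stated condition therefore says that $\Delta$ is not constant.

Suppose it holds. The derivative of $\Delta$ at $K$ along $eh$ is then a nonzero polynomial in $(K,e,h)$. By (10), a generic choice in (P3) also gives $b(0)\ne0$. Repeat the gains of Lemma 3 periodically, and put $\mathscr D_t=\mathscr D(1,-\gamma_t)$. If $y(\tau)\in\mathscr D_\tau$ on $[t-2N,t]$, then $\xi$ vanishes after a full period and stays zero. Hence $y(t)=0$.

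Conversely, let $\Delta$ be a nonzero constant, and consider any allocation of dimension $r$. Suppose some $\mathscr D_t$ contains a nonzero $v\in C\mathscr S^*$; by periodicity, $t$ can be taken arbitrarily large. The trajectory of (4) that is zero before time $t$ and has $y(t)=v\oplus0$ violates the causal form of (3).

Otherwise, every $\mathscr D_t$ is the graph of a gain $K_t$, and every $F+EK_tH$ is invertible. The closed-loop trajectory from any $\xi(0)\ne0$ never vanishes and has $y(t)\in\mathscr D_t$ for all $t$. By observability, $y(t)\ne0$ infinitely often, so the causal form of (3) fails again.

(c) Extend the given sequence to $y_d(0),\dots,y_d(N-1)$, where $N$ is a multiple of the period. Let $Q_t:\mathscr Y\to\mathbb R^m$ have kernel $\mathscr D_t$. For $t\in\mathbb Z/N\mathbb Z$, consider
$$\xi(t+1)=F\xi(t)+Ev(t),\qquad Q_t\big(v(t)\oplus H\xi(t)\big)=Q_ty_d(t).$$
These are $N(\delta+m)$ linear equations in as many unknowns. A solution of the homogeneous equations extends to a periodic trajectory with $y(t)\in\mathscr D_t$. Then $y=0$ by (3), and $\xi=0$ by observability. The equations are therefore solvable, and Lemma 1(c) realizes the solution as a plant output. ∎

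**Remark 3.** With one dimension less, a constant subspace always suffices. For $\delta\geq1$, the subspace $\{Kw\oplus w:hw=0\}$ has dimension $r-1$ and is causally transparent, because $(hH,J)$ is observable. Section V shows why the last dimension matters.

In continuous time, switching between two subspaces is enough.

**Proposition 1.** *Let (1) be a continuous-time plant and let $\tau>0$. There is a piecewise constant allocation of period $\tau$ and dimension $r$ such that, on each interval $[j\tau,(j+1)\tau]$, the signal $y_d$ determines $y$ without knowledge of the state.*

*Proof.* Assume $\delta\geq1$. By observability, there are times $0<t_1<\dots<t_\delta<\tau$ for which the functionals $hH\exp(Jt_i)$ are independent. Use $\mathscr D(0,1)$ on the intervals $[t_i,t_i+\varepsilon]$, and $\mathscr D(1,0)$ elsewhere.

Let $y(t)\in\mathscr D_t$ on $[0,\tau]$. Outside the short intervals, $\eta=0$. On them, $\chi\equiv0$, and differentiating up to the relative degree of (7) gives $\eta=f\xi$ for a fixed functional $f$. Hence $\xi(t_i)=\Psi_i(\varepsilon)\xi(0)$, where $\Psi_i(\varepsilon)\to\exp(Jt_i)$ as $\varepsilon\to0$. For small $\varepsilon$, the equations $hH\xi(t_i)=0$ force $\xi(0)=0$. Thus $y=0$ on $[0,\tau]$. ∎

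*Strategy for reconstructing the input.* In discrete time, the user solves (4) on the window, subject to $y_d(\tau)-y(\tau)\in\mathscr D_\tau$, and reads off $y(t)$. This is a periodic finite-window filter, so bounded errors in $y_d$ cause bounded errors in $y$. Any inverse or observer designed for the undisturbed plant can then be applied. The limitations due to the zeros of (1) remain, but the allocation adds only a finite delay. By Theorem 2(c), an eavesdropper cannot rule out any solution of Problem 2 as inconsistent with the data.

## V. Attacker's Sensitivity to Disturbance

We return to constant subspaces, in either time domain, and place no restriction on the attacker's algorithm.

**Assumption 2** (Attack model). The attacker knows $(A,B,C)$, the initial state, the dimension $q$ of $\mathscr D$, and the entire signal $y_d$ without error.

We may take $x(0)=0$. The inputs consistent with the attacker's information form the set
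$$\Lambda_q(y_d)=\{u'\in\mathbb S^m:\ y_d=Gu'+D'd'\ \text{ for some } D'\in\mathbb R^{p\times q},\ d'\in\mathbb S^q\}.$$
For $1\le q<r$, put
$$\ell(q)=\left\lfloor\frac{r-1}{r-q}\right\rfloor .$$

Call $d$ *rich* if its components are linearly independent over $\mathbb K$. In discrete time, i.i.d. noise with a density is almost surely rich, since a dependence would place all blocks of some fixed length in a common hyperplane.

### A. Properties of generic plants

We first treat a static version of the attacker's problem.

**Lemma 4.** *Let $1\le q<r$ and $\ell=\ell(q)$, and fix $D_0,\dots,D_\ell\in\mathbb R^{p\times q}$. For $\Gamma\in\mathbb R^{p\times m}$, define*
$$\Phi_\Gamma(u_1,\dots,u_\ell,d_0,\dots,d_\ell)=(\Gamma u_i+D_id_i-D_0d_0)_{i=1}^{\ell}.$$
*If $\Gamma$ maximizes $\operatorname{rank}\Phi_\Gamma$, then no vector in $\operatorname{Ker}\Phi_\Gamma$ has $u_0:=0,u_1,\dots,u_\ell$ pairwise distinct.*

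*Proof.* Suppose such a vector exists, and choose a functional $\varphi$ for which the numbers $c_i=\varphi u_i$ are distinct. The annihilator of $\operatorname{Im}\Phi_\Gamma$ can be identified with the space of tuples of row vectors
$$\mathcal N=\Big\{(\psi_0,\dots,\psi_\ell):\ \psi_i\Gamma=0,\ \ \psi_iD_i=0,\ \ \sum_i\psi_i=0\Big\}.$$

For every $\Gamma'\in\mathbb R^{p\times m}$, the vector $(\Gamma'u_i)_{i=1}^\ell$ lies in $\operatorname{Im}\Phi_\Gamma$, by the standard maximal-rank argument [16]. Indeed, for $\varepsilon\neq0$ it lies in $\operatorname{Im}\Phi_{\Gamma+\varepsilon\Gamma'}$, together with a small perturbation of a basis of $\operatorname{Im}\Phi_\Gamma$. If it were outside $\operatorname{Im}\Phi_\Gamma$, the rank would increase for small $\varepsilon$.

Taking $\Gamma'=g\varphi$ with $g\in\mathbb R^p$ arbitrary gives $\sum_ic_i\psi_i=0$ on $\mathcal N$. Hence $\mathcal N$ is invariant under $(\psi_i)\mapsto(c_i\psi_i)$. It follows that $\sum_ic_i^k\psi_i=0$ for $k=0,\dots,\ell$, and the Vandermonde determinant gives $\mathcal N=0$.

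Thus $\Phi_\Gamma$ is epic but not monic, so $\ell m+(\ell+1)q>\ell p$. Equivalently, $(\ell+1)(r-q)\le r-1$, which contradicts the definition of $\ell$. ∎

The exceptional values of $\Gamma$ depend on the matrices $D_i$. The next lemma lets one plant avoid all of these exceptional sets.

**Lemma 5.** *Let $\Theta\subseteq\mathbb R^\kappa$ and $\mathcal E\subseteq\Theta\times\mathbb R^{p\times m}$ be semialgebraic. Assume that each fiber $\mathcal E_\theta$ is a proper algebraic subset of $\mathbb R^{p\times m}$, and that $n\ge m(\kappa+1)$. Then a generic $(A,B,C)$ has the following property: for every $\theta\in\Theta$, one has $G(\lambda)\notin\mathcal E_\theta$ for all but finitely many real $\lambda$.*

*Proof.* Let $N=\kappa+1$. We use the dimension theory of semialgebraic sets [17]. The set
$$\{(\theta,\Gamma_1,\dots,\Gamma_N):\ \Gamma_j\in\mathcal E_\theta\text{ for all }j\}$$
has dimension at most $\kappa+N(pm-1)<Npm$. Its projection to $(\mathbb R^{p\times m})^N$ therefore lies in the zero set of a nonzero polynomial $\Omega$.

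Fix $2N$ distinct reals $\lambda_1,\dots,\lambda_N,\mu_1,\dots,\mu_N$. Every function $\sum_jX_j/(z-\mu_j)$ with $X_j\in\mathbb R^{p\times m}$ has a realization of order $n$, not necessarily minimal. Its values at $\lambda_1,\dots,\lambda_N$ can be assigned freely, because a Cauchy matrix is invertible. Hence $\Omega(G(\lambda_1),\dots,G(\lambda_N))$ is a nonzero rational function of $(A,B,C)$.

Wherever this function is defined and nonzero, each $\theta$ has some $G(\lambda_j)\notin\mathcal E_\theta$. Since $G$ is rational and $\mathcal E_\theta$ is algebraic, the claim follows. ∎

### B. Number of candidate inputs

**Theorem 3.** *Let Assumption 2 hold.*

*(a) Let $\mathscr D$ be a complement of $C\mathscr S^*$, and let $\nu$ be as in Lemma 1 with $\mathscr Z=\mathscr D$. For every $u$ and every nonzero $d\in z^{-\nu}\mathbb S^r$, all complements of $C\mathscr S^*$ are consistent with $y_d$, and $\Lambda_r(y_d)$ contains a continuum of inputs.*

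*(b) Let $\mathscr D\cap C\mathscr S^*=0$ and $1\le q=\dim\mathscr D<r$. There is a disturbance $d$ such that $|\Lambda_q(y_d)|\ge\ell(q)$ for every $u$.*

*(c) Let $n\ge mpr^2$. For a generic $(A,B,C)$, every $1\le q<r$ and every signal $y_d$,*
$$|\Lambda_q(y_d)|\le\ell(q).$$
*If, in addition, $y_d=Gu+Dd$ with $\dim\mathscr D=q$ and $d$ rich, then $\Lambda_q(y_d)=\{u\}$.*

*Proof.* In (a) and (b), choose $\mathscr Z\supseteq\mathscr D$ and regard $d$ as a signal with values in $\mathscr Z$. For a gain $K:\mathscr Z\to C\mathscr S^*$, put
$$d_K=(I-TK)^{-1}d,\qquad v_K=-Kd_K .$$
The inverse is proper because $T$ is strictly proper. We have
$$0\oplus d=(v_K\oplus Tv_K)+(Kd_K\oplus d_K). \tag{11}$$
If $d\in z^{-\nu}\mathbb S^r$, then $u_K=u+G_v^{-1}v_K$ belongs to $\mathbb S^m$ by Lemma 1(b). By (11), $y_d=Gu_K+(Kd_K\oplus d_K)$.

(a) The last identity shows that the graph of every $K$ is consistent with $y_d$. Choose $K_1$ with $K_1d\ne0$, and consider $K=\theta K_1$ for $\theta\in\mathbb R$. Suppose two distinct values of $\theta$ give the same $v_K$. They then give the same $d_K=d-Tv_K$, so $K_1d_K=0$. This implies $v_K=0$, $d_K=d$ and $K_1d=0$, a contradiction. The inputs $u_{\theta K_1}$ are therefore pairwise distinct.

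(b) Write $\ell=\ell(q)$. Since $\ell(r-q)\le r-1$, there are maps $R_0,\dots,R_{\ell-1}:\mathscr Z\to\mathbb R^{r-q}$ with jointly independent rows, with $\operatorname{Ker}R_0=\mathscr D$, and with a common kernel vector $w_*\ne0$. Choose gains $K_0=0,K_1,\dots,K_{\ell-1}$ such that the vectors $K_iw_*$ are distinct.

Stack the matrices $R_i(I-TK_i)^{-1}$ into a proper matrix $R(z)$. Since $R(\infty)$ has full row rank, $R$ has a proper right inverse $R^+$. The proper vector $d_*=w_*-R^+Rw_*$ satisfies $Rd_*=0$ and $d_*(\infty)=w_*$.

Take $d=d_*\phi$ with $0\ne\phi\in z^{-\nu}\mathbb S$. Then $d$ has values in $\mathscr D$, and $d_{K_i}$ has values in the $q$-dimensional space $\operatorname{Ker}R_i$. Hence $u_{K_i}\in\Lambda_q(y_d)$. These inputs are distinct, because the rational vectors $K_i(I-TK_i)^{-1}d_*$ have distinct values at infinity.

(c) We may assume $r\ge2$. For each $q$, apply Lemma 5 with $\theta=(D_0,\dots,D_\ell)$, where $\mathcal E_\theta$ is the set on which $\operatorname{rank}\Phi_\Gamma$ is not maximal. Here $\kappa=(\ell+1)pq\le pr(r-1)<pr^2$.

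Apply it once more with $\theta$ a $p\times r$ matrix of rank $r$ and $\mathcal E_\theta=\{\Gamma:\det[\Gamma\ \ \theta]=0\}$. Here $\kappa=pr<pr^2$. Fix a plant that is generic for these finitely many applications. By the last one, every non-trivial subspace of dimension at most $r$ solves Problem 1.

Suppose $y_d=Gu_i+D_id_i$ for $i=0,\dots,\ell$, with distinct $u_i$. The signals $u_i-u_0$ and $d_i$ then form a kernel vector of $\Phi_{G(z)}$. As $\mathbb K$ is infinite, some $\mathbb K$-linear functional on signals, applied componentwise, keeps the $u_i$ distinct. It produces a rational kernel vector with the same property. Evaluating this vector at a real $\lambda$ outside a finite set contradicts Lemma 4. This proves the bound.

Finally, let $Gu+Dd=Gu'+D'd'$ with $d$ rich. A row vector $\psi$ over $\mathbb K$ with $\psi[G\ \ D']=0$ satisfies $\psi Dd=0$, and hence $\psi D=0$. So the column space of $[G\ \ D]$ over $\mathbb K$ is contained in that of $[G\ \ D']$. The first has dimension $m+q$, so they are equal.

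If a column of $D'$ were outside $\mathscr D$, adding it to $\mathscr D$ would give a subspace of dimension $q+1\le r$ that does not solve Problem 1. Therefore $\operatorname{Im}D'\subseteq\mathscr D$, and $u'=u$. ∎

**Remark 4.** One has $\ell(q)=1$ exactly when $2q\le r$. The design of [1, Theorem 3] has $q\le m$. Thus, on the plants of Theorem 3(c) with $p\ge3m$, the attacker's information determines $u$ under that design, however the disturbance is chosen.

## VI. Illustrating Example

Consider the discrete-time plant
$$x_1^+=x_2,\quad x_2^+=x_3,\quad x_3^+=x_4,\quad x_4^+=u,\qquad y_1=x_4+8x_1,\quad y_2=x_3-2x_2 .$$
With $\zeta=x_1$, we have $u=\sigma^4\zeta$, $y_1=a(\sigma)\zeta$ and $y_2=b(\sigma)\zeta$, where
$$a=z^3+8,\qquad b=z^2-2z.$$
Here $r=1$, the subspace $C\mathscr S^*$ is the first coordinate axis, and $T=b/a$.

Every nonzero combination $\alpha a+\beta b$ has a root $\lambda$ with $|\lambda|\ge2$. For $\alpha=0$ this is the root $2$, and otherwise the product of the three roots is $-8$. Thus every constant $\mathscr D\ne0$ hides a growing trajectory $\zeta(t)=\operatorname{Re}\lambda^t$. Since $a(0)\ne0$ and $T(0)=0$, Theorem 2(b) also excludes causal periodic solutions.

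One step of Lemma 2, with $f=b$, $g=a$ and $k=2$, gives $\pi g-2\pi f=16z$, a monomial. The resulting allocation is
$$\mathscr D_t=\operatorname{span}\{(2,1)\}\ \ (t\text{ even}),\qquad \mathscr D_t=\operatorname{span}\{(1,0)\}\ \ (t\text{ odd}).$$
The user forms the disturbance-free signal $\mu=y_{d,1}-2y_{d,2}$ at even times and $\mu=y_{d,2}$ at odd times. For even $t\ge2$, substitution gives
$$\zeta(t)=\frac{\mu(t)-\mu(t+1)-4\mu(t-1)}{16},\qquad \zeta(t+1)=\mu(t-1)+2\zeta(t).$$
Hence $u(t)=\zeta(t+4)$ is recovered exactly for all $t\ge0$, for every initial state and every disturbance.

## VII. Conclusions and Future Work

For minimal, left-invertible plants, the whole redundancy $p-m$ can be allocated to a disturbance. In discrete time, periodic subspaces of this dimension allow exact finite-window recovery of the output from an unknown initial state. On generic plants with $n\ge mp(p-m)^2$, constant subspaces of smaller dimension leave only finitely many candidate inputs to the attacker of Assumption 2, and Theorem 3 gives the exact maximum.

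Neither the period in Theorem 2 nor the order bound in Theorem 3(c) has been optimized. The privacy results concern consistency with exact data; they give no bound on estimation error or on computational effort. Such bounds, and a version of Theorem 3 for periodic allocations, remain open.

## Appendix

### Proof of Lemma 3

It suffices to steer one given initial state to zero. Concatenating $\delta$ such gain sequences, each chosen for the current image of a basis vector, then nullifies every state.

Fix the initial state and use the notation (9), so that the recursion reads $\eta(t)=\gamma_t\chi(t)$. Write $b/a=\sum_{j\ge1}c_jz^{-j}$, and let $\varrho=\gcd\{j:c_j\ne0\}$. Then $b/a$ is a rational function of $z^\varrho$. By coprimeness, $a$ and $b$ are polynomials in $z^\varrho$, so the recursion decouples over the residue classes modulo $\varrho$.

Let $\mathcal T$ be the set of times at which $\chi(t)$ is a nonzero polynomial in the gains. If $t\in\mathcal T$ and $c_j\ne0$, then $t+j\in\mathcal T$. Indeed, with the intermediate gains set to zero, the coefficient of $\gamma_t$ in $\chi(t+j)$ is $c_j\chi(t)$. Every large multiple of $\varrho$ is a sum of such indices $j$. Hence there is $t_0$ such that each residue class either misses $\mathcal T$ or lies in $\mathcal T$ from $t_0$ on.

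On a class that misses $\mathcal T$, we have $\chi=\eta=0$ for all gains. The Bézout identity for $a$ and $b$, as polynomials in $z^\varrho$, then gives $\zeta=0$ on that class.

Choose gains with $\chi(t)\ne0$ for all $t\in\mathcal T$ below $t_0+\delta$. Modify the resulting sequence $\zeta$ as follows:

- Keep its values for $t<t_0+\delta$, and on the classes that miss $\mathcal T$.
- Treat its values on $\mathcal T\cap[t_0+\delta,t_0+2\delta)$ as free variables.
- Set $\zeta(t)=0$ for $t\ge t_0+2\delta$.

For $t\in\mathcal T\cap[t_0,t_0+2\delta)$, the value $\chi(t)=(b(\sigma)\zeta)(t)$ is a nonzero affine function of the free variables. If $t<t_0+\delta$, it is nonzero at their original values. Otherwise it contains the term $b(0)\zeta(t)$.

Choose the free variables so that all these values are nonzero, and redefine $\gamma_t=\eta(t)/\chi(t)$ at these times. The modified sequence satisfies the recursion, and its state at time $t_0+2\delta$ is zero. ∎
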